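# Reaching Stable Marriage via Divorces Can Take Almost $n!$ Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DivorceSM problem we are given a Stable Marriage instance and a matching, and we ask whether Knuth's divorce operations can turn this matching into a stable one. Chen proved NP-hardness for incomplete preferences and asked about complete preferences and about membership in NP. We prove nearly tight bounds for complete strict preferences with $n$ agents on each side. A shortest sequence leading to stability can consist of $(n-O(\sqrt n))!$ divorces, while it always has fewer than $n!$. Exhaustive search takes $n!\cdot n^{O(1)}$ time, and an $O((n!)^{1-\varepsilon})$-time algorithm for any fixed $\varepsilon>0$ would refute the Strong Exponential Time Hypothesis. Unconditionally, the problem can be decided in nondeterministic space $O(n\log n)$ but not $o(n\log n)$. PSPACE-completeness is a by-product.

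## 1 Introduction

A Stable Marriage instance consists of $n$ men and $n$ women, each with a strict ranking of the other side. A man and a woman *block* a matching if they like each other better than their assigned partners. A matching without such a pair is *stable*, and by the theorem of Gale and Shapley [7] one always exists.

Knuth [12] considered a local way of repairing an unstable matching: a blocking pair marries, and the two abandoned partners marry each other. This step is called a *divorce*. Knuth observed that divorces can cycle. He asked whether well-chosen divorces always lead to stability, and whether a short such sequence exists.

Tamura [19] and Tan and Su [20] found matchings from which stability cannot be reached at all. The complexity of deciding reachability, a problem we call DivorceSM, was posed as an open question in [4, 14]. Chen [5] proved that DivorceSM is NP-hard for strict but incomplete preferences, and that it lies in PSPACE. The yes-instances of her reductions are solved by polynomially many divorces. She left open both the case of complete preferences, which is Knuth's original setting, and the length of shortest sequences.

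**Our contributions.** At most $n!$ matchings are reachable from a given one. This gives trivial upper bounds on the number of divorces, on the running time, and on the space. We show that all three are essentially optimal, even for complete preferences; only the bound on the running time is conditional. The first result concerns Knuth's question on length.

**Theorem 1.** *There is a constant $c$ such that, for all sufficiently large $n$, some instance with complete strict preferences and $n$ agents on each side has a perfect matching from which a stable matching is reachable, but not with fewer than $(n-\lceil c\sqrt n\rceil)!$ divorces.*

So the worst-case length of a shortest sequence lies between $n!/n^{O(\sqrt n)}$ and $n!$. For the running time we use the Exponential Time Hypothesis (ETH) and its strong form (SETH) [10, 11].

**Theorem 2.** *DivorceSM can be solved in $n!\cdot n^{O(1)}$ time. Even for complete strict preferences, it cannot be solved in $O((n!)^{1-\varepsilon})$ time for any fixed $\varepsilon>0$ unless SETH fails, nor in $n^{o(n)}$ time unless ETH fails.*

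**Theorem 3.** *DivorceSM for complete strict preferences can be decided in nondeterministic space $O(n\log n)$, but not in nondeterministic space $o(n\log n)$. Moreover, it is PSPACE-complete.*

The three lower bounds come from one simulation (Theorem 4). A reduction that spends a gadget on each stored bit can only give bounds of the form $2^{\Omega(n)}$. We instead store an arbitrary permutation in all but $O(\sqrt n)$ of the couples. Such a matching typically has quadratically many blocking pairs, and under complete preferences any of them may be used at any time. We allow these unintended divorces and prove that they never provide a shortcut.

**Related work.** Chen [5] also proved, for incomplete preferences, NP-hardness with lists of constant length and W[1]-hardness for the number of divorces. If the abandoned partners stay single, stability is always reachable [16], even in polynomially many steps, although random choices may take exponentially long [1]. Hoefer and Wagner [8] proved that reachability is NP-hard for locally stable matchings. Without preferences, exchanging the partners of two couples is the flip operation of Bonamy et al. [3], who showed that reachability between two given perfect matchings is PSPACE-complete.

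We borrow several ideas. Suppressing a divorce by making the abandoned partners unacceptable to each other is the basic device of [5]; we use it in our intermediate instances. Tamura's cycling instance [19] is one of our gadgets. Detecting one-directional errors by a sum goes back to Berger [2], and related arguments are used for lossy counter machines [15, 17].

**Organization of the paper.** Section 2 contains definitions and the upper bounds. Section 3 proves the simulation theorem, from which Section 4 derives Theorems 1 to 3. Section 5 lists open questions.

## 2 Preliminaries

We write $[z]=\{1,\dots,z\}$. Logarithms are binary.

**Stable Marriage.** Each agent has a strict list of *acceptable* agents of the other sex, and acceptability is symmetric. The preferences are *complete* if all man–woman pairs are acceptable. A matching is a set of disjoint acceptable pairs, called *couples*. An acceptable pair *blocks* a matching if each of its members is unmatched or prefers the other to their partner. The initial matchings of all instances that we construct are perfect.

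A *core of size $N$* is a set of $N$ men and $N$ women, all mutually acceptable, such that these men rank these women in one common order and vice versa.

**Exchanges and divorces.** An *exchange* replaces two couples $\{u,w'\},\{u',w\}$ by $\{u,w\},\{u',w'\}$, provided that both new pairs are acceptable. It is a *divorce by $\{u,w\}$* if $\{u,w\}$ is blocking. Note that each of the two broken couples contains a member of the blocking pair. A matching is *reachable* from $M_0$ if it arises from $M_0$ by a sequence of divorces. A *witness* is such a sequence that ends in a stable matching.

The hypothesis in the second part of the next lemma is the sequential condition of Eeckhout [6].

**Lemma 1.**

1. *The reverse of a divorce is not a divorce.*
2. *Suppose that the agents of a complete instance can be removed pair by pair, so that each pair consists of mutual first choices among the remaining agents. Then these pairs form a stable matching, which is reachable from every perfect matching.*

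*Proof.* (1) After the divorce by $\{u,w\}$, agent $u$ prefers $w$ to $w'$ and agent $w$ prefers $u$ to $u'$. So neither $\{u,w'\}$ nor $\{u',w\}$ blocks.

(2) If the first $i-1$ pairs are couples and the $i$th is not, then the $i$th pair blocks. The divorce by it leaves the earlier pairs intact, which proves reachability. Given a man and a woman from different pairs, the one removed earlier prefers their own partner, which proves stability. ∎

**Example 1** (Tamura [19]). With indices modulo 4, let

$$u_i:\ w_i\succ w_{i+2}\succ w_{i+1}\succ w_{i+3},\qquad w_i:\ u_{i+1}\succ u_{i+3}\succ u_i\succ u_{i+2}.$$

We describe a matching by the partners of $u_1,\dots,u_4$. The matching $Z=(w_1,w_2,w_4,w_3)$ is blocked only by $\{u_4,w_1\}$. That divorce gives $(w_3,w_2,w_4,w_1)$, which is blocked only by $\{u_3,w_3\}$. The next matching is $(w_4,w_2,w_3,w_1)$, which is $Z$ with the indices of all agents increased by one. By symmetry, no stable matching is reachable from $Z$.

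**Central problem.**

> **DivorceSM**
> *Input:* An instance with $n$ agents on each side and a matching $M_0$.
> *Question:* Is some stable matching reachable from $M_0$?

**Lemma 2.** *A shortest witness has fewer than $n!$ divorces. DivorceSM can be decided in $n!\cdot n^{O(1)}$ time, and in nondeterministic space $O(n\log n)$.*

*Proof.* Divorces preserve the set of matched agents, so at most $n!$ matchings are reachable. A shortest witness repeats none of them, and a graph search visits them all within the stated time. A nondeterministic algorithm needs to store only the current matching and a step counter. ∎

## 3 Simulating computations by divorces

A *permutation machine* is a fixed nondeterministic Turing machine that is started with two numbers $N\ge2$ and $m\ge0$ in binary and uses $O(\log(N+m))$ work space. It has access to a string $\xi\in\{0,1\}^m$ and to a permutation $\pi$ of $[N]$, initially the identity, through three instructions:

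- $\mathrm{Input}(i)$ returns $\xi_i$.
- $\mathrm{Read}(k)$ returns $\pi(k)$.
- $\mathrm{Swap}(k)$ interchanges $\pi(k)$ and $\pi(k+1)$.

**Theorem 4.** *Fix a permutation machine $\mathcal A$. From $N$ and $\xi$ one can compute, in work space $O(\log(N+m))$, a DivorceSM instance with complete strict preferences, a perfect initial matching, and*

$$n=N+O(\sqrt N+m/N)$$

*agents on each side, which is a yes-instance if and only if $\mathcal A$ accepts. If it has a witness of length $T$, then $\mathcal A$ has an accepting computation with at most $T$ Swap instructions.*

The proof has three stages.

- We store $\pi$ in a core, operated by an external program that may replace one man by another (Section 3.1). Unintended divorces can only sort the stored permutation, and a checksum prevents wrong readings.
- We replace the program by ordinary agents with incomplete lists (Section 3.2).
- We complete the lists by ranking the unacceptable agents at the *top* (Section 3.3). Once an unacceptable couple has formed, there will always be one, and a final sequence of tests detects this.

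Throughout, we avoid adding a gadget for each agent of the core. Orders that we leave unspecified are arbitrary but fixed.

### 3.1 Storing a permutation

A *programmed market* $P$ consists of:

- men and women with strict, possibly incomplete lists, where some men are declared *switchable*;
- a matching $\mu_0$ that covers all women and all non-switchable men;
- a digraph $D$, the *program*, with a start node $s_0$ and a final node $s_*$, each of whose arcs is labelled by an ordered pair of distinct switchable men.

A configuration is a pair $(s,\mu)$ of a node and a matching. A man is *present* if $\mu$ covers him and *absent* otherwise. A *run* starts in $(s_0,\mu_0)$ and makes steps of two kinds, in any order.

- It may perform a divorce on two couples of $\mu$, staying at $s$.
- It may perform a *substitution* along an arc $(s,s')$ labelled $(p,p')$. This requires that $p$ is present, $p'$ is absent, and $\mu(p)$ is acceptable to $p'$. Then $p'$ replaces $p$ as her partner, and the run moves to $s'$.

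A run is *accepting* if it ends at $s_*$. We write $|P|$ for the total number of nodes, arcs and switchable men.

**Lemma 3.** *Fix a permutation machine $\mathcal A$. From $N$ and $\xi$ one can construct a programmed market $P$ with $|P|=O(\sqrt N+m/N)$ such that:*

1. *its non-switchable men are exactly the men of a core of size $N$;*
2. *if $\mathcal A$ accepts, then $P$ has an accepting run;*
3. *if $P$ has an accepting run with $T$ substitutions, then $\mathcal A$ has an accepting computation with at most $T$ Swap instructions.*

*Proof.* Let $h=\lceil\sqrt N\rceil\le N$.

**Agents.** There are $N$ non-switchable men, the *tokens* $1,\dots,N$, and $N+h$ women, the *cells* $1,\dots,N+h$. All token–cell pairs are acceptable. Tokens prefer higher cells and cells prefer larger tokens. The tokens and the first $N$ cells form the core. We add the following switchable men.

| Men | Indices | Acceptable cells |
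|---|---|---|
| plugs $q_j$ | $j\in[h]$ or $j-N\in[h]$ | only $j$ |
| markers $g^{\downarrow}_b,\ g^{\uparrow}_b$ | $b$ modulo 3 | all $j\equiv b \pmod 3$ |
| shifters $e^{\downarrow},\ e^{\uparrow}$ | | all |
| probes $p^{\downarrow}_{a,b}$ | $0\le a\le\lfloor N/h\rfloor$, $b\in\{0,1\}$ | all |
| readers $r^{\downarrow}_{a,b}$ | $0\le a<\lceil m/N\rceil$, $b\in\{0,1\}$ | all $j\in[N]$ with $aN+j\le m$ and $\xi_{aN+j}=b$ |

Men marked $\downarrow$ prefer lower cells, and men marked $\uparrow$ prefer higher cells. Each cell ranks her acceptable plugs, markers, shifters and readers above all tokens. If $j\equiv b\pmod2$, then cell $j$ prefers token $v$ to the probe $p^{\downarrow}_{a,b}$ exactly when

$$v\ge ah+(j\bmod h).$$

If $j\not\equiv b\pmod 2$, she prefers all tokens to this probe.

**Initial matching.** A matching has *offset* $d\in\{0,\dots,h\}$ if the tokens occupy the cells $d+1,\dots,d+N$ and all other cells have their plugs. Initially the offset is 0 and token $j$ is at cell $j$. At any moment, $\omega=(\omega_1,\dots,\omega_N)$ denotes the sequence of tokens in increasing order of their cells. For a sequence $x$ put $Q_i(x)=x_1+\dots+x_i$, with $Q_0(x)=0$.

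**Sweeps.** A *down-sweep* changes the offset from $d<h$ to $d+1$. It is given by an itinerary

$$N+d+1=j_0\ge j_1\ge\dots\ge j_\ell=d+1,\qquad j_{i-1}-j_i\in\{0,1,2\},$$

and by *movers* $e_1,\dots,e_\ell$, each of whom is $e^\downarrow$, a probe or a reader. The program substitutes each man of the following sequence by the next one:

$$q_{j_0},\ g^\downarrow_{j_0},\ e_1,\ g^\downarrow_{j_1},\ e_2,\ \dots,\ e_\ell,\ g^\downarrow_{j_\ell},\ q_{j_\ell}.$$

The sweep is *plain* if all steps have length one and all movers are $e^\downarrow$. An *up-sweep* changes the offset from $d+1$ to $d$. It is defined in the same way, with itinerary $d+1,d+2,\dots,N+d+1$, markers $g^\uparrow$, and all movers equal to $e^\uparrow$.

**Claim 1.** *Suppose that a run completes a sweep, with any divorces interleaved. Then no marker changes his cell, and the $i$th mover travels monotonically from $j_{i-1}$ to $j_i$.*

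*Proof.* Plugs take part in no exchange, since they accept only one woman. Call the cell of the current marker or mover the *gap*. Suppose that a divorce moves the gap from $j$ to $j'$. In a down-sweep, either the man at the gap prefers $j'$ to $j$, or the token at $j'$ prefers $j$ to $j'$. In both cases $j'<j$. In an up-sweep, cell $j$ prefers her partner to every token. So he belongs to the blocking pair, and $j'>j$. Hence the gap moves monotonically.

Consider a down-sweep; up-sweeps are symmetric. For $i=0,\dots,\ell$, let $j_i'$ be the gap at an arbitrary moment during the turn of the $i$th marker. The number $j'_{i-1}-j'_i$ is non-negative and congruent to $j_{i-1}-j_i$ modulo 3. It is therefore at least $j_{i-1}-j_i$. The two plugs force $j'_0\le j_0$ and $j'_\ell\ge j_\ell$. Summing over $i$ shows that all these inequalities are equalities, so $j'_i=j_i$ for all $i$. ⋄

**Commands.** We combine sweeps into three commands, each of which starts and ends at offset 0.

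- $\mathrm{Test}(k,v)$, for $k,v\in[N]$. Choose $d\in\{0,\dots,h-1\}$ so that $j:=k+d+1\equiv v\pmod h$. Perform $d+1$ down-sweeps and then $d+1$ up-sweeps. The down-sweeps are plain, except that in the last one the step from $j$ to $j-1$ uses the probe $p^\downarrow_{\lfloor v/h\rfloor,\ j\bmod 2}$.
- $\mathrm{Flip}(k)$, for $k\in[N-1]$. Perform a down-sweep that is plain except that its itinerary omits $k+1$. Then perform an up-sweep.
- $\mathrm{Check}(i,b)$, for $i=aN+j\le m$ with $j\in[N]$. Perform a down-sweep that is plain except for an extra step from $j$ to $j$ with mover $r^\downarrow_{a,b}$. Then perform an up-sweep.

**Claim 2.** *The following holds for every run that completes a sequence of commands.*

1. *No $Q_i(\omega)$ ever increases, except that $Q_k(\omega)$ may increase during $\mathrm{Flip}(k)$.*
2. *At some moment during $\mathrm{Test}(k,v)$ we have $\omega_k\ge v$.*
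3. *If the sequence contains $\mathrm{Check}(i,b)$, then $\xi_i=b$.*

*Conversely, $\mathrm{Test}(k,v)$ with $\omega_k\ge v$ and $\mathrm{Check}(i,\xi_i)$ can be completed without changing $\omega$, and $\mathrm{Flip}(k)$ can be completed so that it just interchanges $\omega_k$ and $\omega_{k+1}$.*

*Proof.* A divorce involving two tokens sends the larger token to the higher cell, so it increases no prefix sum. Substitutions, and moves of the gap to an adjacent cell, do not change $\omega$. By Claim 1, the only other possible move is a jump of the gap from $k+2$ to $k$ in $\mathrm{Flip}(k)$. This interchanges $\omega_k$ and $\omega_{k+1}$ and affects only $Q_k$. This proves (1).

In $\mathrm{Test}(k,v)$ the probe moves from $j$ to $j-1$ by a single divorce. Just before it, the cells $d+1,\dots,j-1$ hold $\omega_1,\dots,\omega_k$. Cell $j-1$ prefers every token to the probe, so the blocking pair consists of token $\omega_k$ and cell $j$. This pair blocks exactly when $\omega_k\ge\lfloor v/h\rfloor h+(j\bmod h)=v$, which proves (2). In $\mathrm{Check}(i,b)$ the reader is matched to cell $j$, which proves (3).

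For the converse, let each mover in a step of positive length go to his target cell by one divorce, and perform no other divorces. A shifter always blocks with his target cell, and the probe was treated above. ⋄

**The controller.** We now describe a fixed nondeterministic machine that simulates $\mathcal A$ by issuing commands. It stores the work tape of $\mathcal A$. It does not store $\pi$, but only the checksum

$$C(\pi)=\sum_{i=1}^N Q_i(\pi)=\sum_{i=1}^N(N+1-i)\,\pi(i).$$

It executes the instructions of $\mathcal A$ as follows, and accepts when $\mathcal A$ does.

- $\mathrm{Input}(i)$. Guess $b$, run $\mathrm{Check}(i,b)$, and return $b$.
- $\mathrm{Read}(k)$. For $i=N,N-1,\dots,1$, guess $v_i\in[N]$ and run $\mathrm{Test}(i,v_i)$. Keep only $v_k$ and the running sum $\sum_i(N+1-i)v_i$. Return $v_k$ if the final sum equals the stored checksum, and reject otherwise.
- $\mathrm{Swap}(k)$. Obtain $v=\mathrm{Read}(k)$ and $v'=\mathrm{Read}(k+1)$. Run $\mathrm{Flip}(k)$ and then $\mathrm{Test}(k+1,v)$. Add $v'-v$ to the checksum.

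The controller needs a binary tape of length $O(\log(N+m))$. To turn it into a program, represent each tape square by a new woman and two switchable men, called 0 and 1, who accept only her. The present man gives the content of the square, and these agents take part in no divorce. There is a node for each combination of state and head position. Reading $b$ and writing $1-b$ is one substitution; reading $b$ and keeping it takes two.

Every substitution in a sweep involves one of the six markers, so only $K=O(h+m/N)$ different ones occur. To request one of them, the controller writes its number on a reserved track of the tape, saves on the tape what it needs in order to resume, and enters a special node. From there, a binary decision tree of size $O(K)$ reads the number, and an arc from the leaf performs the substitution. All these arcs end in one common node, where the controller resumes. Thus $|P|=O(\log(N+m)+K)=O(\sqrt N+m/N)$. An accepting run completes every command that it starts.

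**Claim 3.** *In every accepting run, all instructions return correct values. Between instructions, the stored checksum is $C(\pi)$ and*

$$Q_i(\omega)\le Q_i(\pi)\quad\text{for all } i\in[N],\tag{1}$$

*where $\pi$ results from the Swap instructions simulated so far.*

*Proof.* We use induction on the number of instructions. Initially $\omega=\pi$. By Claim 2, only Flip can destroy (1), and Input is correct.

Consider $\mathrm{Read}(k)$. Let $\omega^{i}$ be the value of $\omega$ at the moment that Claim 2(2) provides for $\mathrm{Test}(i,v_i)$, and put $\omega^0=\omega^1$. Since $\omega^{i-1}$ occurs no earlier than $\omega^{i}$,

$$v_i\le Q_i(\omega^{i})-Q_{i-1}(\omega^{i})\le Q_i(\omega^{i})-Q_{i-1}(\omega^{i-1}).$$

The right-hand sides telescope, so

$$v_1+\dots+v_i\le Q_i(\omega^{i})\le Q_i(\pi)\qquad\text{for all } i\in[N].$$

The checksum test says that the two outer terms have the same sum over $i$. Hence equality holds for each $i$, and $v_i=\pi(i)$ for all $i$.

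Consider $\mathrm{Swap}(k)$, and let $\pi'$ be the new permutation. The two readings are correct, so the checksum becomes $C(\pi')$. After $\mathrm{Flip}(k)$ we have $Q_i(\omega)\le Q_i(\pi)=Q_i(\pi')$ for all $i\ne k$. At some moment of the subsequent test, $\omega_{k+1}\ge\pi(k)=\pi'(k+1)$. At that moment

$$Q_k(\omega)=Q_{k+1}(\omega)-\omega_{k+1}\le Q_{k+1}(\pi')-\pi'(k+1)=Q_k(\pi').$$

So (1) holds for $\pi'$ when the instruction ends. ⋄

By Claim 3, an accepting run follows an accepting computation of $\mathcal A$, and each Swap costs at least one substitution. Conversely, given an accepting computation, let the controller guess correctly and execute the commands as in the last part of Claim 2. Then $\omega=\pi$ between instructions, and the run accepts. ∎

### 3.2 Removing the program

**Lemma 4.** *From a programmed market $P$ one can construct an instance $I$, a perfect matching $M_0$, and an acceptable pair $\{a_0,a_1\}$ such that:*

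1. *$I$ arises from $P$ by adding $O(|P|)$ agents, among them the woman $a_0$ and the man $a_1$, and $a_1$ is last on the list of $a_0$;*
2. *the women and the non-switchable men of $P$ keep their lists;*
3. *if $P$ has an accepting run, then a matching containing $\{a_0,a_1\}$ is reachable from $M_0$;*
4. *if such a matching is reachable by $T$ divorces, then $P$ has an accepting run with at most $T$ substitutions.*

*Proof.* We first reduce the number of unmatched men to one. Then we add agents who carry this man along the program.

**Storage agents.** For each switchable man $p$, add a woman $\eta_p$ (his *home*) and a man $f_p$ (his *filler*). Add one more man $\beta$. Finally, add as many women, called *benches*, as there are initially absent men. The home $\eta_p$ accepts only $p$ and $f_p$. The benches accept exactly the fillers and $\beta$. The agents introduced so far, including those of $P$, are the *storage agents*. They comprise one more man than women.

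We represent a matching of $P$ as follows. Every absent man is at home and his filler is on a bench. The filler of every present switchable man is at that man's home. Only $\beta$ is unmatched.

Let $D'$ arise from $D$ by subdividing each arc into five arcs. Assign a man $\lambda(s)$ to each node $s$ of $D'$, so that the path replacing an arc labelled $(p,p')$ reads

$$\beta,\ f_{p'},\ p',\ p,\ f_p,\ \beta.$$

Adjacent nodes receive different men. A *state* is a pair $(s,\mu)$, where $s$ is a node of $D'$ and $\mu$ matches all storage agents except $\lambda(s)$. The initial state consists of $s_0$ and a representation of $\mu_0$. A state may change by a divorce on two couples of $\mu$, or by a *move* along an arc $(s,s')$. In a move, $\lambda(s)$ takes over the partner of $\lambda(s')$, provided that she is acceptable to him.

**Claim 4.** *A state at $s_*$ can be reached if and only if $P$ has an accepting run, with five moves corresponding to one substitution.*

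*Proof.* No exchange involves a home $\eta_p$, since no other storage woman accepts both $p$ and $f_p$. A bench and a woman of $P$ have no acceptable man in common. Hence each divorce either is a divorce of $P$ or permutes the men on the benches. The latter does not affect which moves are possible.

Follow the five moves for an arc labelled $(p,p')$, starting from a representation. The first is possible exactly if $f_{p'}$ is on a bench, that is, if $p'$ is absent; it puts $\beta$ on that bench. The second puts $f_{p'}$ at $\eta_{p'}$. Since $p'$ does not accept $\eta_p$, the third is possible exactly if $p$ is matched to a woman of $P$ who is acceptable to $p'$; it performs the substitution. The fourth sends $p$ home, and the fifth puts $f_p$ on a bench. The result is again a representation, and only the third move affects the women of $P$. ⋄

**Relay agents.** For every node $s$ and every arc $e=(s,s')$ of $D'$, add men $x_s,x_e$ and women $c_s,c_e$. Add one more woman $z$, who accepts exactly the men $x_s$ and $x_e$. The lists are as follows, where brackets denote an arbitrary order:

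$$
\begin{aligned}
x_s&:\ [c_e: e\text{ enters }s]\succ c_s\succ[c_e:e\text{ leaves }s]\succ z, &\qquad c_s&:\ x_s\succ\lambda(s),\\
x_e&:\ c_e\succ z, & c_e&:\ x_s\succ x_e\succ x_{s'}\succ\lambda(s')\succ\lambda(s).
\end{aligned}
$$

Each storage man ranks the relay women who accept him above all storage women. This defines $I$.

Call the couples $\{x_s,c_s\}$ and $\{x_e,c_e\}$ *idle*. We encode a state $(s,\mu)$ by $\mu$, the couples $\{\lambda(s),c_s\}$ and $\{x_s,z\}$, and idle couples for all other relay agents. Let $M_0$ encode the initial state. A move along $e=(s,s')$ passes through the following phases.

| Phase | Non-idle couples of relay women | Next divorce |
|---|---|---|
| 0 | $\{\lambda(s),c_s\},\ \{x_s,z\}$ | (i) by $\{x_s,c_e\}$ |
| 1 | $\{\lambda(s),c_s\},\ \{x_s,c_e\},\ \{x_e,z\}$ | (ii) by $\{x_s,c_s\}$ |
| 2 | $\{\lambda(s),c_e\},\ \{x_e,z\}$ | (iii) by $\{\lambda(s'),c_e\}$ |
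| 3 | $\{\lambda(s'),c_e\},\ \{x_e,z\}$ | (iv) by $\{x_{s'},c_e\}$ |
| 4 | $\{\lambda(s'),c_{s'}\},\ \{x_{s'},c_e\},\ \{x_e,z\}$ | (v) by $\{x_e,c_e\}$ |

By the lists, each of these five pairs blocks in its phase. In (i), (ii), (iv) and (v) the abandoned partners accept each other. In (iii) they do so exactly if the move is possible, and (iii) changes $\mu$ as the move does. Divorce (v) leads to phase 0 at $s'$.

**Claim 5.** *In each phase, every divorce that involves a relay woman is the one listed, where in phase 0 any arc $e$ leaving $s$ may be chosen.*

*Proof.* In an exchange, both men are acceptable to both women. We list all exchanges that involve a relay woman.

*Case 1: one of the women is $z$.* Then both men are relay men. In phase 0 the other woman accepts $x_s$. She is not $c_s$, whose partner is a storage man, so she is $c_e$ for an arc $e$ incident with $s$. The exchange is (i) if $e$ leaves $s$, and the reverse of (v) if $e$ enters $s$. In the other phases the second woman accepts $x_e$, so she is $c_e$. Her partner is a relay man only in phases 1 and 4, which give the reverse of (i) and divorce (v).

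*Case 2: neither woman is $z$, and one is $c_t$ for a node $t$.* The men are $x_t$ and $\lambda(t)$. So the other woman belongs to an arc incident with $t$, and her couple is not idle. Hence this arc is the current arc $e=(s,s')$. The exchange is (ii) or its reverse if $t=s$, and (iv) or its reverse if $t=s'$.

*Case 3: all relay women involved belong to arcs.* An idle arc couple can be exchanged only with the couple of $z$. So the women are the current $c_e$ and a storage woman, and the men are $\lambda(s)$ and $\lambda(s')$. The exchange is (iii) or its reverse.

By Lemma 1(1), none of the reverse exchanges is a divorce. ⋄

Regard phases 0 to 2 as a state at $s$, and phases 3 and 4 as a state at $s'$. By Claim 5, every sequence of divorces from $M_0$ induces a sequence of state changes, with at most one move per divorce. By the table, every sequence of state changes can be realised. Put $a_0=c_{s_*}$ and $a_1=\beta$. These two form a couple in the encoding of each state at $s_*$, and they form a couple only in states at $s_*$. Claim 4 completes the proof. ∎

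### 3.3 Completing the preferences

**Lemma 5.** *Let $I$ be an instance with $N+k$ agents on each side, where $k\ge3$, with a core of size $N\ge1$ and a perfect matching $M_0$. Let $a_0$ be a woman and $a_1$ the last man on her list, both outside the core and unacceptable to all core agents. Then one can construct a complete instance $I^*$ with $N+O(k)$ agents on each side and a perfect matching $M_0^*$ such that:*

1. *if a matching containing $\{a_0,a_1\}$ is reachable from $M_0$ in $I$, then $(I^*,M_0^*)$ has a witness;*
2. *if $(I^*,M_0^*)$ has a witness of length $T$, then such a matching is reachable from $M_0$ in $I$ by at most $T$ divorces.*

*Proof.* First add $k-1$ *dummy* couples to $I$ and $M_0$. The members of a dummy couple accept only each other, so the possible divorces do not change. The agents of this padded instance are the *main* agents. A main man and a main woman who are unacceptable to each other form a *forbidden* pair.

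Enumerate the main agents outside the core as $a_0,a_1,\dots,a_r$, where $r=4k-3$. After $a_0$ and $a_1$, alternate the other $k-1$ original women with the dummy men. Then alternate the dummy women with the other $k-1$ original men, starting with a dummy woman who is not the partner of the last dummy man. Thus $a_i$ is a woman exactly if $i$ is even, and

$$\{a_i,a_{i+1}\}\text{ is forbidden for }2\le i<r.\tag{2}$$

The *index* of $a_i$ is $i$, and core agents have index $-1$.

**New agents and initial matching.** For $0\le i<r$, add an agent $y_i$ of the same sex as $a_i$ and an agent $t_i$ of the other sex. Add the eight agents of Example 1, called the *trap*. The matching $M_0^*$ consists of $M_0$, the couples $\{t_i,y_i\}$, and $Z$. We also write $y_{-1}:=a_1$ and $t_r:=w_4$.

**Preferences.** Each list below is restricted to agents of the other sex.

- A main agent ranks first the forbidden partners, by decreasing index. Then come the agents $y_j$ with $j\ge0$, then the original list, and then everyone else. For $a_i$, we afterwards move $t_i$ and $y_{i-1}$ to the end, so that the list ends with $t_i\succ y_{i-1}$.
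- For $0\le i<r$, the list of $t_i$ begins with $a_i\succ y_i$.
- For $0\le i<r$, agent $y_i$ ranks $t_i$ first. Then come the agents $y_j$ with $j\ge0$ and $j\ne i+1$, and then everyone else, with $y_{i+1}$ last if it exists.
- A trap agent has the list from Example 1, followed by everyone else. The only exception is that $w_4$ ranks $a_r$ second, between $u_1$ and $u_3$.

Every main agent keeps the relative order of the original list. For $a_0$ this holds because $a_1$ was last already.

The *level* of a matching is the largest index of an agent in a forbidden couple, or $-1$ if there is no forbidden couple. Two core agents never form a forbidden pair, so a matching with a forbidden couple has level at least 0.

**Claim 6.** *No divorce in $I^*$ decreases the level.*

*Proof.* Suppose that a divorce breaks a forbidden couple $\{b,b'\}$. One of its members, say $b$, belongs to the blocking pair and receives a partner $b''$ whom $b$ prefers to $b'$. Then $\{b,b''\}$ is forbidden, and the index of $b''$ is at least that of $b'$. ⋄

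**Statement (2).** Consider a witness. Until a divorce by $\{a_r,t_r\}$ occurs, the trap agents stay matched among themselves, and by Example 1 some pair of them blocks. So the witness contains such a divorce.

Let $\tau_i$ be the moment just before the first divorce by $\{a_i,t_i\}$. At $\tau_i$, the partner of $a_i$ is $y_{i-1}$, the only agent whom $a_i$ ranks below $t_i$. If $i\ge1$, the couple $\{t_{i-1},y_{i-1}\}$ has therefore been broken earlier. In that couple, $y_{i-1}$ has the best possible partner, and $t_{i-1}$ prefers only $a_{i-1}$. So the first divorce that breaks it is by $\{a_{i-1},t_{i-1}\}$. By downward induction, all $\tau_i$ exist and

$$\tau_0<\tau_1<\dots<\tau_r.$$

In particular, up to $\tau_0$ all couples $\{t_i,y_i\}$ are intact and the main agents are matched among themselves.

At $\tau_i$, agent $a_i$ is not in a forbidden couple, so the level is different from $i$. Suppose that the level at $\tau_0$ is at least 0. By Claim 6 and induction, the level at $\tau_i$ is then at least $i+1$ for every $i$. For $i=r$ this is impossible.

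Hence the level at $\tau_0$ is $-1$, and by Claim 6 no forbidden couple occurs up to $\tau_0$. So the divorces among main agents before $\tau_0$ are divorces of $I$. They lead to a matching in which $a_0$ is matched to $y_{-1}=a_1$.

**Statement (1).** Perform in $I^*$ the divorces that lead to a matching $M$ of $I$ containing $\{a_0,a_1\}$. Then perform the divorce by $\{a_0,t_0\}$, which matches $a_1$ to $y_0$.

We continue in rounds $i=1,\dots,r-1$. At the start of round $i$:

- $a_j$ is matched to $t_j$ for all $j<i$, and $a_i$ is matched to $y_{i-1}$;
- the couples $\{t_j,y_j\}$ with $j\ge i$ and the trap are untouched;
- every couple of two main agents belongs to $M$.

The round begins with the divorce by $\{a_i,t_i\}$, which matches $y_{i-1}$ to $y_i$. Let $b$ be the partner of $a_{i+1}$. We show that $\{y_{i-1},b\}$ blocks. Agent $y_{i-1}$ prefers everyone to $y_i$, and for $b$ there are two cases.

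- *$b$ is a main agent.* Then $b\ne a_i$, and $\{b,a_{i+1}\}\in M$ is not forbidden. So $b$ prefers $y_{i-1}$ to $a_{i+1}$.
- *$b=y_j$ with $0\le j\le i-2$.* In the previous round, $y_{i-2}$ received the partner of $a_i$. By (2), that partner was not $a_{i+1}$. So $j\ne i-2$, and $y_j$ prefers $y_{i-1}$ to all main agents.

The round ends with the divorce by $\{y_{i-1},b\}$. This matches $a_{i+1}$ to $y_i$ and establishes the three properties for $i+1$.

After the last round, $a_r$ is matched to $y_{r-1}$. Perform the divorces by

$$\{a_r,w_4\},\quad\{u_3,w_2\},\quad\{u_2,w_1\},\quad\{u_1,w_4\}.$$

In each of them the man leaves $y_{r-1}$ for a woman he prefers, and that woman improves too. Now every trap woman has her first choice, and every trap man prefers his partner to all women outside the trap. So no trap agent is in a blocking pair, however the other agents are matched.

It remains to apply Lemma 1(2) to the agents outside the trap. We remove mutual first choices in the following order.

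1. Remove $\{a_r,a_{r-1}\},\dots,\{a_3,a_2\}$. Each of these pairs is forbidden by (2), and consists of the remaining man and woman of largest index.
2. Remove $a_1$ with his favourite core woman, and $a_0$ with her favourite core man. These pairs are forbidden, and the two core agents have no other forbidden partner left.
3. Remove the pairs $\{t_i,y_i\}$.
4. Remove the rest of the core along its two common orders.

Thus a stable matching of $I^*$ is reachable. ∎

*Proof of Theorem 4.* Apply Lemmas 3, 4 and 5 in turn. The instance from Lemma 4 has a core of size $N$ and $k=O(\sqrt N+m/N)$ further agents on each side, where $k\ge3$. Core agents keep their lists, so they accept neither $a_0$ nor $a_1$, and Lemma 5 applies. The three lemmas give the size bound, the equivalence, and the bound on the number of Swap instructions.

All agents, nodes and arcs have names of $O(\log(N+m))$ bits. Resolve every unspecified order by name. Then the lists and the initial matching are determined by arithmetic on names and by look-ups in $\xi$, so they can be written out in the stated work space. ∎

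## 4 Lower bounds

We first turn a permutation into ordinary memory, using the classical inversion table [13, Section 5.1.1].

**Lemma 6.** *A permutation machine can maintain digits $d_i\in\{0,\dots,i-1\}$ for $i\in[N]$, initially zero and determined by $\pi$, each of which it can read and overwrite. In particular, it can maintain an array of at least $N\log N-3N$ bits.*

*Proof.* Let $d_i$ be the number of $j<i$ with $\pi(j)>\pi(i)$. It can be computed by Read instructions.

To increase $d_i$ by one, interchange $\pi(i)$ with the largest smaller value among $\pi(1),\dots,\pi(i-1)$. To decrease it, use the smallest larger value. This preserves the relative order of the first $i-1$ entries and the set of the first $i$ entries, so no other digit changes. Any interchange can be carried out by adjacent swaps in logarithmic space.

Digit $d_i$ holds $\lfloor\log i\rfloor$ bits, and $\sum_i\lfloor\log i\rfloor\ge\log N!-N\ge N\log N-3N$. ∎

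Let $N(S)$ be the least $N\geq2$ with $N\log N-3N\ge S$. Then $N(S)=(1+o(1))\,S/\log S$.

### 4.1 Number of divorces

*Proof of Theorem 1.* Let $\mathcal A$ count through all digit vectors of Lemma 6 in mixed radix and then accept. It visits all $N!$ permutations, so it executes at least $N!-1$ Swap instructions. For $m=0$, Theorem 4 gives a yes-instance with at most $N+c_0\sqrt N$ agents on each side, where $c_0$ is a constant. Every witness has length at least $N!-1\ge(N-1)!$.

Given a large $n$, take $N=n-\lceil c_0\sqrt n\rceil$. Pad the instance to $n$ agents on each side by couples of mutual first choices, completing the lists arbitrarily. The added agents never belong to a blocking pair, so the witnesses are unchanged. The theorem follows with $c=c_0+1$. ∎

### 4.2 Running time

ETH states that, for some $\delta>0$, 3-SAT on $v$ variables cannot be solved in $O(2^{\delta v})$ time. SETH states that for every $\delta>0$ there is a $k$ such that $k$-SAT cannot be solved in $O(2^{(1-\delta)v})$ time.

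We use the Sparsification Lemma [11]. For fixed $k$ and $\gamma>0$, it rewrites a $k$-CNF formula on $v$ variables, in $2^{\gamma v}v^{O(1)}$ time, as a disjunction of at most $2^{\gamma v}$ $k$-CNF formulas on the same variables with $O(v)$ clauses each.

*Proof of Theorem 2.* The upper bound is in Lemma 2. For the lower bounds, encode a $k$-CNF formula with $O(v)$ clauses by a string $\xi$ of length $m=O(v\log v)$, and let $N=N(v)$. A permutation machine can guess an assignment into its array and check the clauses one by one. Since $m/N=O(\log^2v)$, Theorem 4 yields in polynomial time an equivalent complete instance with

$$n=(1+o(1))\frac{v}{\log v},\qquad\text{and hence}\qquad n!\le n^n=2^{(1+o(1))v}.$$

Suppose that such instances can be solved in $O((n!)^{1-\varepsilon})$ time, where $0<\varepsilon<1$. Sparsifying with $\gamma=\varepsilon/2$ then solves $k$-SAT in $O(2^{(1-\varepsilon/3)v})$ time for every $k$, so SETH fails. Likewise, an $n^{o(n)}$-time algorithm solves 3-SAT in $2^{\gamma v+o(v)}$ time for every $\gamma>0$, so ETH fails. ∎

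### 4.3 Space

We use the nondeterministic space hierarchy theorem, which follows from closure under complement [9, 18]: some language is accepted in nondeterministic space $O(m)$ on inputs of length $m$, but not in nondeterministic space $o(m)$.

*Proof of Theorem 3.* The upper bound is in Lemma 2, and membership in PSPACE is shown in [5, Corollary 1].

Consider a nondeterministic Turing machine whose work tape fits into $S$ bits, where $S\ge m$ is a polynomial in the input length $m$. A permutation machine with $N=N(S)$ can simulate it, keeping the tape in the array and the head positions in its own work space. By Theorem 4, the language of the machine reduces in logarithmic space to complete instances of DivorceSM with $n\log n=\Theta(S)$. This proves PSPACE-hardness.

Now take the language from the hierarchy theorem, so that $S=O(m)$. Suppose that DivorceSM for complete preferences can be decided in nondeterministic space $o(n\log n)$. Run this algorithm on the output of the reduction, recomputing each symbol of that output when it is needed. This accepts the language in nondeterministic space $o(m)$, a contradiction. ∎

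## 5 Open questions

The worst-case length of a shortest witness lies between $n!/n^{O(\sqrt n)}$ and $n!$. Our loss comes from obtaining $N$ thresholds as combinations of about $\sqrt N$ probes and $\sqrt N$ offsets. Can the length be as large as $n!/n^{O(1)}$?

Our instances also have more than one stable matching, because the trap does. We do not know whether our three lower bounds persist for complete instances with a unique stable matching.
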